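\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\x{\mathbf{x}}
\def\e{\mathbf{e}}
\def\vv{\mathbf{v}}
\def\W{\mathbf{W}}
\def\V{\mathbf{V}}
\def\G{\mathbf{G}}
\def\tU{\tilde{\mathbf{U}}}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\M{\mathcal{M}}
\def\A{\mathcal{A}}
\def\Reg{\mathcal{R}}

\begin{document}

\title{Delaytron Revisited: Regret Bounds for Delayed Bandit Feedback by Expanding One Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the regret bound stated by Manwani and Agarwal for Delaytron, an online multiclass learner whose bandit feedback for round $t$ arrives $d_t$ rounds late. We expand the squared norm of the sum of the updates. A cross term is either part of the learner's own linearized loss, or pairs a round $s$ with one of the $d_s$ rounds that follow it. Nothing else about the delays is needed. The original statement requires one correction. It rests on the premise that the update is an unbiased negative subgradient of the hinge loss. The printed update is not, and we show that the hinge regret bound is false for it. For an update that satisfies the premise, we prove the bound with its original constants, for every step size and comparator. For the printed update, the same proof gives the same bound on the rounds in which the greedy label is wrong. It also gives regret $R\|\W\|_F\sqrt{2KT/\gamma+4\sum_t d_t}$ with no assumption on missing samples, and extends to unknown $T$ and $\sum_t d_t$ without a doubling trick.
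\end{abstract}

\begin{IEEEkeywords}
Delayed feedback, bandit multiclass prediction, hinge loss, Perceptron, regret analysis.
\end{IEEEkeywords}

\section{Introduction}

A classifier trained with bandit feedback is told only whether its guess was right. Banditron \cite{kakade} handles this by exploring with probability $\gamma$ and forming an unbiased estimate of the Perceptron update. Its analysis follows Novikoff's \cite{novikoff}: one compares the inner product of a competitor and the sum of the updates with the norm of that sum. Later algorithms use importance-weighted gradients of a surrogate loss instead \cite{hoeven,shibukawa}.

Manwani and Agarwal \cite{delaytron} introduced Delaytron for the case in which the answer for round $t$ comes $d_t$ rounds late. Suppose there are $K$ classes and the examples have norm at most $R$. Let $\ell_t$ be the hinge loss of round $t$, and let $\M$ be the set of rounds still unanswered after round $T$. Their main theorem \cite[Theorem~1]{delaytron}, from which they derive all their other bounds, asserts for every step size $\eta$ and matrix $\W$ that
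\begin{multline}\label{eq:target}
\E\sum_{t\notin\M}\big(\ell_t(\W^t)-\ell_t(\W)\big)\\
\le \frac{\|\W\|_F^2}{2\eta}+\frac{\eta KR^2}{\gamma}\Big[\frac T2+2\sum_{t\notin\M}d_t\Big].
\end{multline}
As in Quanrud and Khashabi \cite{quanrud}, they sort the updates by arrival, insert an intermediate iterate for each, telescope, and estimate how far the iterates drift during each delay. A counting lemma of Bistritz et al.\ \cite{bistritz} then sums the drifts.

Shorter treatments of delay are known. Joulani et al.\ \cite{joulani} and Ryabchenko et al.\ \cite{reduction} write delayed regret as the regret of an undelayed learner plus a drift. Flaspohler et al.\ \cite{flaspohler} reduce delay to optimistic learning. The simplest argument we know, and the closest to ours, introduces a fictitious sequence that receives every gradient at once, bounds the regret of that sequence, and bounds its distance from the real one. It is used by Hsieh et al.\ \cite{hsieh} and in \cite[Theorem~3.1]{capacity}; see also \cite{mania}. That delay costs one term for each pair of overlapping rounds appears in \cite{mcmahan,hsieh,capacity}. For structured prediction with Fenchel--Young losses, Shibukawa et al.\ \cite{shibukawa} obtain surrogate regret bounds in which the costs of delay and of bandit feedback add rather than multiply. Much of this work covers constrained domains, which we do not.

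We observe that Delaytron needs no auxiliary sequence or reduction, because Novikoff's comparison applies to the delayed algorithm directly. Our results are as follows.
\begin{enumerate}
\item We prove \eqref{eq:target} by expanding one square (Theorem~\ref{thm:main}), for an update that is an unbiased negative hinge subgradient, as the analysis in \cite{delaytron} assumes. No outside result is used.
\item The update printed in \cite{delaytron} lacks this property, and \eqref{eq:target} is \emph{false} for it (Theorem~\ref{thm:counter}). For that update, Theorem~\ref{thm:main} gives \eqref{eq:target} with the left side restricted to rounds in which the greedy label is wrong. This suffices for a mistake bound.
\item With the same correction, the other constant step size bounds of \cite{delaytron} follow in a few lines, and their terms for missing samples can be removed.
\item When $T$ and $\sum_t d_t$ are unknown, rescaling the weights gives regret $\mathcal O(\sqrt{T+\sum_t d_t})$.
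\end{enumerate}

\section{The Approach: Delaytron and Its Update}

Let $K\ge2$ and $\gamma\in(0,1/2)$, and put $\kappa=K/\gamma$, so that $\kappa>4$. The examples $(\x_t,y_t)\in\mathbb R^d\times[K]$, with $\|\x_t\|_2\le R$, and the integer delays $d_t\ge1$ are fixed in advance. The set of missing samples is $\M=\{t\in[T]:t+d_t>T\}$. For $\W\in\mathbb R^{K\times d}$, the hinge loss is
\[
\ell_t(\W)=\max\Big\{0,\;1-(\W\x_t)_{y_t}+\max_{j\ne y_t}(\W\x_t)_j\Big\}.
\]
Algorithm~\ref{alg} describes the learner. Ties in every $\arg\max$ go to the smallest index.

\begin{algorithm}[H]
\caption{Delaytron \cite{delaytron}, with update rule (H) or (B)}
\label{alg}
\textbf{Input}: $\gamma\in(0,1/2)$, $\eta>0$. \textbf{Initialize}: $\W^1=0$.
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Observe $\x_t$ and let $\hat y_t=\arg\max_j(\W^t\x_t)_j$.
\STATE Output $\tilde y_t\sim P_t$, where $P_t(j)=(1-\gamma)\I[j=\hat y_t]+\frac{\gamma}{K}$.
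\STATE Observe $\I[\tilde y_s=y_s]$ for each $s$ with $s+d_s=t$.
\STATE $\W^{t+1}=\W^t+\eta\sum_{s:\,s+d_s=t}\tU^s$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To define the updates, let
\[
Z_t=\frac{\I[\tilde y_t=y_t]}{P_t(y_t)},\qquad y_t'=\arg\max_{j\ne y_t}(\W^t\x_t)_j .
\]
Then $\tU^t=\vv_t\x_t^\top$, where $\vv_t\in\mathbb R^K$ is given by one of two rules:
\begin{align}
\vv_t&=Z_t\,\I[\ell_t(\W^t)>0]\,(\e_{y_t}-\e_{y_t'}),\tag{H}\\
\vv_t&=Z_t\,\e_{y_t}-\e_{\hat y_t}.\tag{B}
\end{align}
Both can be computed from the feedback and the stored data of round $t$: a positive answer reveals $y_t$, and a negative one gives $Z_t=0$.

Rule (B) is the Banditron update, which is the formula printed in \cite{delaytron}. Section~II of that paper asserts that its mean is the negative gradient of $\ell_t$ at $\W^t$. But the mean vanishes whenever $\hat y_t=y_t$, even if the margin is below $1$. Rule (H) is the standard importance-weighted subgradient (cf.\ \cite{hoeven,shibukawa}), and it does have the asserted property. To treat both rules together, set
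\[
\chi_t=1\ \text{ under (H)},\qquad \chi_t=\I[\hat y_t\ne y_t]\ \text{ under (B)}.
\]

\section{Analysis}

Let $\E_t$ denote expectation given $\tilde y_1,\dots,\tilde y_{t-1}$. These draws determine $\W^t$ and every $\tU^s$ with $s<t$, whether or not its feedback has arrived. We first record three properties of the updates, none of which involves the delays.

\begin{lemma}\label{lem}
Under either rule, for all $\W$ and $t$:
\begin{enumerate}
\item[(a)] $\chi_t\big(\ell_t(\W^t)-\ell_t(\W)\big)\le\E_t\langle\W-\W^t,\tU^t\rangle$;
\item[(b)] $\E\|\tU^t\|_F^2\le2\kappa R^2$;
\item[(c)] $\E\langle\tU^s,\tU^t\rangle\le2R^2$ for all $s<t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E_tZ_t=1$ and $\E_tZ_t^2=1/P_t(y_t)\le\kappa$.

(a) The matrix $\G=\I[\ell_t(\W^t)>0](\e_{y_t'}-\e_{y_t})\x_t^\top$ is the gradient of an affine piece of $\ell_t$ that is active at $\W^t$, so it is a subgradient there. It remains to note that $\E_t\tU^t=-\chi_t\G$. This is immediate for (H). For (B), it holds because $\hat y_t\ne y_t$ forces $y_t'=\hat y_t$ and $\ell_t(\W^t)\ge1$.

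(b) The value $\|\vv_t\|_2^2$ is at most $2Z_t^2$ under (H) and at most $Z_t^2+1$ under (B).

(c) The entries of $\E_t\vv_t$ lie in $\{-1,0,1\}$, so
\[
\E_t\langle\tU^s,\tU^t\rangle=\langle\x_s,\x_t\rangle\langle\vv_s,\E_t\vv_t\rangle\le R^2\|\vv_s\|_1 .
\]
Here $\|\vv_s\|_1$ is at most $2Z_s$ under (H) and at most $Z_s+1$ under (B). Both have mean $2$.
\end{proof}

We can now prove the main theorem. Write
\[
\delta_t=\min\{d_t,T-t\},\quad D=\sum_{t\notin\M}d_t,\quad Q_0=\frac T2+2D .
\]

\begin{theorem}\label{thm:main}
Let $[T]\setminus\M\subseteq\A\subseteq[T]$. Under either rule, for every $\eta>0$ and $\W\in\mathbb R^{K\times d}$, Algorithm~\ref{alg} satisfies
\begin{multline}\label{eq:main}
\E\sum_{t\in\A}\chi_t\big(\ell_t(\W^t)-\ell_t(\W)\big)\\
\le\frac{\|\W\|_F^2}{2\eta}+\eta R^2\sum_{t\in\A}(\kappa+2\delta_t).
\end{multline}
In particular, \eqref{eq:target} holds under (H). Under (B), it holds with the left side restricted to the rounds with $\hat y_t\ne y_t$.
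\end{theorem}

\begin{proof}
Let all indices range over $\A$, and let $\V=\sum_t\tU^t$. Since $\A$ contains every round whose update is ever applied, $\W^t=\eta\sum_{s:\,s+d_s<t}\tU^s$. Expand $\|\V\|_F^2$ and split the pairs $s<t$ according to whether $s+d_s<t$:
\begin{multline}\label{eq:square}
\frac\eta2\|\V\|_F^2=\sum_t\langle\W^t,\tU^t\rangle+\frac\eta2\sum_t\|\tU^t\|_F^2\\
+\eta\sum_{s<t\le s+d_s}\langle\tU^s,\tU^t\rangle .
\end{multline}
Substituting this in $\langle\W,\V\rangle\le\frac1{2\eta}\|\W\|_F^2+\frac\eta2\|\V\|_F^2$ gives
\begin{multline*}
\sum_t\langle\W-\W^t,\tU^t\rangle\le\frac{\|\W\|_F^2}{2\eta}+\frac\eta2\sum_t\|\tU^t\|_F^2\\
+\eta\sum_{s<t\le s+d_s}\langle\tU^s,\tU^t\rangle .
\end{multline*}
For each $s$, the last sum has at most $\delta_s$ terms. Taking expectations and applying Lemma~\ref{lem} proves \eqref{eq:main}.

To compare with \eqref{eq:target}, take $\A=[T]\setminus\M$. Then $|\A|\le\min\{T,D\}\le0.3T+0.7D$ and $2\delta_t\le\kappa d_t/2$, so
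\begin{equation}\label{eq:const}
\sum_{t\notin\M}(\kappa+2\delta_t)\le\kappa(0.3T+1.2D)=\tfrac35\kappa Q_0 .
\end{equation}
This is \eqref{eq:target} with its second term multiplied by $3/5$.
\end{proof}

If the fictitious-sequence argument is specialized to this setting and unrolled, it produces the same pair terms. Identity \eqref{eq:square} reaches them in one step, without a second sequence, a regret bound for it, or a drift estimate.

We next derive bounds on the regret over all rounds,
\[
\Reg(T)=\E\sum_{t=1}^T\chi_t\big(\ell_t(\W^t)-\ell_t(\W)\big).
\]
Under (H), this is the hinge regret against $\W$ studied in \cite{delaytron}. Let $\bar D=\sum_{t=1}^Td_t$. For $\W\ne0$ and $R,Q>0$, put
\[
\eta(Q)=\frac{\|\W\|_F}{R\sqrt{2\kappa Q}},\qquad \Phi(Q)=R\|\W\|_F\sqrt{2\kappa Q}.
\]
At $\eta=\eta(Q)$, both $\|\W\|_F^2/(2\eta)$ and $\eta\kappa R^2Q$ equal $\Phi(Q)/2$.

\subsection{Case 1: Unit Delays}

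If every $d_t=1$, then $\kappa+2\delta_t\le3\kappa/2$. With $\A=[T]$ and $\eta=\|\W\|_F/(R\sqrt{\kappa T})$, Theorem~\ref{thm:main} gives $\Reg(T)\le2R\|\W\|_F\sqrt{\kappa T}$.

\subsection{Case 2: Missing Samples with Bounded Loss}

The following contains the bounds of Theorem~2 and Corollary~1 of \cite{delaytron}, at the step size used there.

\begin{corollary}
Suppose $\ell_t(\W^t)\le L$ for all $t\in\M$, and let $\eta=\eta(Q_0)$. Then
\begin{align*}
\Reg(T)&\le\tfrac45\Phi(Q_0)+L|\M|\\
&\le\Phi\Big(\frac T2+\Big(2+\frac{L^2}{R^2\|\W\|_F^2}\Big)\bar D\Big).
\end{align*}
\end{corollary}

\begin{proof}
By \eqref{eq:main} and \eqref{eq:const}, the rounds outside $\M$ contribute at most $(\frac12+\frac3{10})\Phi(Q_0)$. Each round in $\M$ contributes at most $L$.

For $t\in\M$ we have $d_t\ge T-t+1$, and these lower bounds are distinct positive integers. Hence $|\M|^2\le2\bar D$, and so $L|\M|\le\frac12\sqrt{2\kappa L^2\bar D}$. Since $(\frac45)^2+(\frac12)^2<1$, the Cauchy--Schwarz inequality gives
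\[
\tfrac45\Phi(Q_0)+L|\M|\le\sqrt{\Phi(Q_0)^2+2\kappa L^2\bar D}.
\]
Finally, use $D\le\bar D$.
\end{proof}

\subsection{Case 3: No Assumption on Missing Samples}

The update of a missing round is well defined even though the learner never applies it. We may therefore include it in the square by taking $\A=[T]$.

\begin{corollary}\label{cor:all}
With $\eta=\eta(T+2\bar D/\kappa)$,
\begin{equation}\label{eq:additive}
\Reg(T)\le R\|\W\|_F\sqrt{2KT/\gamma+4\bar D}.
\end{equation}
With $\eta=\eta(Q_0+|\M|T)$, we have $\Reg(T)\le\Phi(Q_0+|\M|T)$.
\end{corollary}

\begin{proof}
By \eqref{eq:main}, the step size $\eta(Q)$ gives $\Reg(T)\le\Phi(Q)$ whenever $\sum_{t=1}^T(\kappa+2\delta_t)\le\kappa Q$. For the first choice of $Q$, this follows from $\delta_t\le d_t$. For the second, use \eqref{eq:const} together with $\kappa+2\delta_t\le\kappa+2(T-1)\le\kappa T$ for $t\in\M$.
\end{proof}

The second statement implies the bounds of Theorem~3 and Corollary~2 of \cite{delaytron}, again at the step size used there. In the first, neither $L$ nor $|\M|$ appears, and the delays are not multiplied by $K/\gamma$.

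\section{Adapting to Unknown $T$ and $\sum_{t=1}^Td_t$}

Under rule (B), there is no step size to tune if the aim is to make few mistakes.

\begin{corollary}
Under (B), with any $\eta>0$ and for every $\W$,
\begin{multline*}
\E\sum_{t=1}^T\I[\tilde y_t\ne y_t]\le\sum_{t=1}^T\ell_t(\W)+\gamma T\\
+R\|\W\|_F\sqrt{2KT/\gamma+4\bar D}.
\end{multline*}
\end{corollary}

\begin{proof}
We have $\E_t\I[\tilde y_t\ne y_t]\le\gamma+\chi_t\le\gamma+\chi_t\ell_t(\W^t)$ and $\chi_t\ell_t(\W)\le\ell_t(\W)$. So the left side is at most $\sum_t\ell_t(\W)+\gamma T+\Reg(T)$. By induction on $t$, changing $\eta$ only rescales $\W^t$ and leaves the law of the predictions unchanged. We may thus apply \eqref{eq:main} with $\A=[T]$ and take the infimum over $\eta$.
\end{proof}

For the hinge regret, the scale does matter. Theorem~4 of \cite{delaytron} states the bound $10\big(\frac12\|\W\|_F^2+\kappa R^2+L\big)\sqrt{T+\bar D}$ for a doubling scheme. We make no claim about that scheme. Instead we obtain a smaller bound with delayed dual averaging \cite{hsieh}, tuned by counting outstanding answers as in Zimmert and Seldin \cite{zimmert}. The number $m_t=|\{s:s<t\le s+d_s\}|$ is known at the start of round $t$. In Algorithm~\ref{alg}, replace the weights by
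\begin{equation}\label{eq:adaptive}
\W^t=\eta_t\sum_{s:\,s+d_s<t}\tU^s,\qquad \eta_t^{-2}=\sum_{s=1}^t(1+m_s).
\end{equation}
Lemma~\ref{lem} and its proof are unaffected.

\begin{theorem}
With the weights \eqref{eq:adaptive}, under either rule and for every $\W$,
\[
\Reg(T)\le\Big(\frac12\|\W\|_F^2+\frac{2KR^2}{\gamma}\Big)\sqrt{T+\bar D}.
\]
\end{theorem}

\begin{proof}
Let $\V_t=\sum_{s\le t}\tU^s$, with $\V_0=0$. Since $\eta_t$ decreases, summation by parts gives a substitute for \eqref{eq:square}:
\begin{align*}
\frac{\eta_T}2\|\V_T\|_F^2&\le\sum_t\frac{\eta_t}2\big(\|\V_t\|_F^2-\|\V_{t-1}\|_F^2\big)\\
&=\sum_t\langle\W^t,\tU^t\rangle+\sum_t\frac{\eta_t}2\|\tU^t\|_F^2\\
&\qquad+\sum_{s<t\le s+d_s}\eta_t\langle\tU^s,\tU^t\rangle ,
\end{align*}
where indices range over $[T]$. Substitute this in $\langle\W,\V_T\rangle\le\frac1{2\eta_T}\|\W\|_F^2+\frac{\eta_T}2\|\V_T\|_F^2$. Lemma~\ref{lem} and $\kappa\ge2$ then give
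\[
\Reg(T)\le\frac{\|\W\|_F^2}{2\eta_T}+\kappa R^2\sum_t\eta_t(1+m_t).
\]
With the convention $\eta_0^{-1}=0$,
\[
\eta_t(1+m_t)=\eta_t(\eta_t^{-2}-\eta_{t-1}^{-2})\le2(\eta_t^{-1}-\eta_{t-1}^{-1}),
\]
so the last sum is at most $2/\eta_T$. Finally, $\eta_T^{-2}=T+\sum_s\delta_s\le T+\bar D$.
\end{proof}

\section{A Counterexample for the Printed Update}

We now show that the factor $\chi_t$ cannot be dropped under (B), even at the step size recommended in \cite{delaytron}. The reason is that the weights stay too small to reach margin~$1$.

\begin{theorem}\label{thm:counter}
Let $K=2$, $d=1$ and $R=1$. Let $\x_t=1$, $y_t=1$ and $d_t=1$ for all $t$, and take $\W=(\frac12,-\frac12)^\top$. Under (B), with any $\gamma\in(0,1/2)$, $T\ge8$ and $\eta=\eta(Q_0)$, the left side of \eqref{eq:target} is at least $(T-1)/6$, while the right side is at most $\sqrt{5\kappa T/2}$. Hence \eqref{eq:target} fails for all large $T$.
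\end{theorem}

\begin{proof}
Here $\M=\{T\}$, $Q_0=(5T-4)/2$, $\|\W\|_F^2=1/2$ and $\ell_t(\W)=0$. The right side of \eqref{eq:target} is $\Phi(Q_0)=\sqrt{\kappa Q_0}$, and
\[
\eta^2=\frac1{\kappa(10T-8)}\le\frac1{9\kappa T}.
\]
Under (B), the choice of $\hat y_s$ gives
\[
\E_s\langle\W^s,\tU^s\rangle=(\W^s\x_s)_{y_s}-(\W^s\x_s)_{\hat y_s}\le0 .
\]
Fix $t\le T$. Identity \eqref{eq:square} also holds with indices ranging over $\{1,\dots,t-2\}$, since each weight matrix uses only earlier updates. For this range, $\eta\V=\W^t$. Taking expectations and using Lemma~\ref{lem}(b) and (c), we get
\[
\E\|\W^t\|_F^2\le2\eta^2(\kappa+2)T\le3\kappa\eta^2T\le\tfrac13 .
\]
Since $\ell_t(\W^t)\ge1-\sqrt2\,\|\W^t\|_F$, Jensen's inequality gives $\E\ell_t(\W^t)\ge1-\sqrt{2/3}>1/6$. Sum over $t\le T-1$.
\end{proof}

\section{Conclusion and Future Work}

The delay analysis of Delaytron reduces to identity \eqref{eq:square}, in which round $s$ leaves at most $d_s$ extra inner products, each of mean at most $2R^2$. This proves the main bound of \cite{delaytron} for an unbiased hinge subgradient update. For the printed Banditron update, that bound is false, but it holds on the rounds in which the greedy label is wrong. The identity relies on the weights being a multiple of the sum of the received updates. It would be interesting to find an equally direct treatment of delay for second-order classifiers, whose weights do not have this form.

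\begin{thebibliography}{99}

\bibitem{delaytron}
N.~Manwani and M.~Agarwal.
Delaytron: Efficient learning of multiclass classifiers with delayed bandit feedbacks.
arXiv:2205.08234, 2022.

\bibitem{kakade}
S.~M. Kakade, S.~Shalev-Shwartz, and A.~Tewari.
Efficient bandit algorithms for online multiclass prediction.
In \emph{ICML}, 2008.

\bibitem{novikoff}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons.
In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem{hoeven}
D.~van der Hoeven.
Exploiting the surrogate gap in online multiclass classification.
In \emph{NeurIPS}, 2020.

\bibitem{shibukawa}
Y.~Shibukawa, T.~Tsuchiya, S.~Sakaue, and K.~Yamanishi.
Bandit and delayed feedback in online structured prediction.
In \emph{NeurIPS}, 2025. arXiv:2502.18709.

\bibitem{quanrud}
K.~Quanrud and D.~Khashabi.
Online learning with adversarial delays.
In \emph{NIPS}, 2015.

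\bibitem{bistritz}
I.~Bistritz, Z.~Zhou, X.~Chen, N.~Bambos, and J.~Blanchet.
Online EXP3 learning in adversarial bandits with delayed feedback.
In \emph{NeurIPS}, 2019.

\bibitem{joulani}
P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari.
Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms.
In \emph{AAAI}, 2016.

\bibitem{reduction}
A.~Ryabchenko, I.~Attias, and D.~M. Roy.
A reduction from delayed to immediate feedback for online convex optimization with improved guarantees.
arXiv:2602.02634, 2026.

\bibitem{flaspohler}
G.~Flaspohler, F.~Orabona, J.~Cohen, S.~Mouatadid, M.~Oprescu, P.~Orenstein, and L.~Mackey.
Online learning with optimism and delay.
In \emph{ICML}, 2021.

\bibitem{hsieh}
Y.-G. Hsieh, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos.
Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism.
\emph{J. Mach. Learn. Res.}, 23, 2022.

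\bibitem{capacity}
A.~Ryabchenko, I.~Attias, and D.~M. Roy.
Capacity-constrained online convex optimization with delayed feedback.
arXiv:2606.11711, 2026.

\bibitem{mania}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan.
Perturbed iterate analysis for asynchronous stochastic optimization.
\emph{SIAM J. Optim.}, 27(4), 2017.

\bibitem{mcmahan}
H.~B. McMahan and M.~Streeter.
Delay-tolerant algorithms for asynchronous distributed online learning.
In \emph{NIPS}, 2014.

\bibitem{zimmert}
J.~Zimmert and Y.~Seldin.
An optimal algorithm for adversarial bandits with arbitrary delays.
In \emph{AISTATS}, 2020.

\end{thebibliography}

\end{document}
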